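\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\upcite}[1]{\textsuperscript{\cite{#1}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\as}{\xrightarrow{\text{a.s.}}}

\begin{document}

\title{Consistency of the Trimmed Mean for Partially Observed Functional Data: A Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sample of incomplete curves can be summarized robustly by averaging its deepest members. Wang (2024), following Fraiman and Muniz (2001), derives the strong consistency of this trimmed mean from a uniform law of large numbers for the depth. We give a short proof that needs no uniform law, not even the Glivenko--Cantelli theorem. Since the estimator treats the curves symmetrically, it is enough that the depth of the first curve converges, and this follows from the ordinary strong law. The Lipschitz and anti-concentration assumptions become unnecessary. We keep two conditions that the original proof uses but its statement omits, and we show by examples that the theorem is false without either of them.
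\end{abstract}

\textbf{Keywords:} Trimmed mean; Incomplete curves; Integrated depth; Exchangeability; Strong consistency

\section{Introduction}

\subsection{Background and Literature Review}

Curves have no natural order, so trimming a functional sample requires a measure of centrality. Fraiman and Muniz (2001)\upcite{FM} obtained one by integrating a univariate depth over time, and they studied the average of the deepest curves. El\'ias et al.\ (2023)\upcite{EJPS} adapted integrated depth to curves that are recorded only on random subsets of their domain. Wang (2024)\upcite{W} defined the corresponding trimmed mean. Its strong consistency is the main result of that paper and the subject of this one.

The existing proof has two stages. The first shows that the sample depth converges uniformly over curves. Wang does this with an entropy bound for a Lipschitz class. A shorter way, due to Nagy et al.\ (2016)\upcite{NGOH} for complete curves, is to use uniform convergence of the univariate depth at each time and then integrate. El\'ias and Nagy (2024)\upcite{EN} prove uniform consistency under partial observation. The second stage encloses the retained curves between the population depth regions of levels $\beta\pm\delta$, lets $n\to\infty$, and then lets $\delta\to0$. Cholaquidis et al.\ (2025)\upcite{CFMP} treat multivariate trimmed means in the same way, starting from uniform convergence as a hypothesis.

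The simplest proof we can assemble from the literature is therefore the argument of Nagy et al.\ followed by the enclosure argument. For incomplete curves it needs a third ingredient, because each curve has its own observation set and the error must be controlled over these sets too. In Wang's setting the largest error among the $n$ sample depths need not tend to zero (Section 4).

We replace all three ingredients by one observation. The sample depth is a symmetric function of the data. Hence, on any symmetric event, the expected error of an average over the $n$ curves is at most the expected error of its first term. A lemma of a few lines turns this into almost sure convergence, and it remains only to follow the depth of one curve. The outside results used are the strong law of large numbers for real variables, Fubini's theorem and dominated convergence.

The principle behind the lemma is classical. It is an instance of the dominated convergence theorem for conditional expectations of Blackwell and Dubins (1962)\upcite{BD}, often called Hunt's lemma, and our direct proof is that of Doob's maximal inequality with time reversed. Maker (1940)\upcite{M} has an analogue for ergodic averages, and Taylor and Patterson (1985)\upcite{TP} prove related strong laws for exchangeable arrays. Our contribution is to use this principle in place of uniform consistency of the depth, which we have not seen done.

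\subsection{Organization of the Paper}

Section 2 fixes the notation and the assumptions on the depth. Section 3 states the results, numbered as in Wang's paper. Section 4 shows why the hypotheses are needed. The proofs are in the appendix. Appendix A.3 contains the whole proof of the main result, Theorem 3, and does not use Theorems 1 and 2.

\section{Functional Data Depth}

\subsection{Data Depth}

Let $\mathcal P$ be the set of probability measures on $\mathbb R$ with the weak topology. A depth is here a jointly Borel map $\D:\mathbb R\times\mathcal P\to[0,1]$. The standard examples are Tukey's depth and the simplicial depth,
$$
TD(u,\nu)=\min\{\nu(-\infty,u],\ \nu[u,\infty)\},\qquad
SD(u,\nu)=2\,\nu(-\infty,u]\;\nu[u,\infty).
$$

\subsection{Integrated Functional Depth}

Let $X$ take values in a measurable space $E$ of real functions on $[0,1]$ for which $(x,t)\mapsto x(t)$ is jointly measurable. Any subset of $C[0,1]$ qualifies. Write $P_t$ for the law of $X(t)$ and $F_t$ for its distribution function. Given a weight $\omega$, put
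$$
\operatorname{IFD}_\omega(x)=\int_0^1\D(x(t),P_t)\,\omega(t)\,dt .
$$
We use two continuity conditions on $\D$. The main theorem needs only the first.

\begin{itemize}
\item[(C)] For almost every $t$ and every $u$, we have $\D(u,\nu_n)\to\D(u,P_t)$ whenever $\nu_n(J)\to P_t(J)$ for all closed half-lines $J$ with endpoint in $\mathbb Q\cup\{u\}$.
\item[(U)] For almost every $t$, we have $\sup_u|\D(u,\nu_n)-\D(u,P_t)|\to0$ whenever the distribution functions of $\nu_n$ tend to $F_t$ uniformly.
\end{itemize}

The depths $TD$ and $SD$ satisfy both conditions for every law of $X$, since they are Lipschitz functions of $\nu(-\infty,u]$ and $\nu[u,\infty)$.

For a general depth, Wang assumes the properties D1--D7 of Nagy et al. These include joint measurability and weak continuity, meaning that $\sup_u|\D(u,\nu_n)-\D(u,\nu)|\to0$ when $\nu_n\to\nu$ weakly. The sequences in (C) and (U) converge weakly, so both conditions follow.

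\subsection{Partially Observed Integrated Functional Depth (POIFD)}

\subsubsection{Basic Setting}

The curve $X$ is seen on a random set $\cO\subset[0,1]$, a finite union of closed intervals of positive total length. The set is independent of $X$, and $\one\{t\in\cO\}$ is jointly measurable. We assume that $Q(t)=\PP(t\in\cO)>0$ for every $t$. The data come from independent copies $Z_i=(X_i,\cO_i)$ of $Z=(X,\cO)$. We fix a continuous function $\phi$ on $[0,1]$ that is positive on $(0,1]$.

\subsubsection{Population and Sample Forms}

Let $I_n(t)=\{i\le n:t\in\cO_i\}$ and $q_n(t)=\#I_n(t)/n$. Let $P_{t,n}$ be the empirical law of the values $X_i(t)$, $i\in I_n(t)$, and let $F_{n,t}$ be its distribution function. We take $P_{t,n}=\delta_0$ if $I_n(t)$ is empty, and we read $0/0$ as $0$.

\begin{definition}[El\'ias et al., 2023]
The population and sample POIFD of a pair $z=(x,O)$ are
\begin{equation}\label{depth}
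d(z)=\frac{\int_O\D(x(s),P_s)\,\phi(Q(s))\,ds}{\int_O\phi(Q(s))\,ds},\qquad
d_n(z)=\frac{\int_O\D(x(s),P_{s,n})\,\phi(q_n(s))\,ds}{\int_O\phi(q_n(s))\,ds}.
\end{equation}
\end{definition}

The integrands are jointly measurable in $s$, $z$ and the data. The function $d_n$ does not change when $Z_1,\dots,Z_n$ are permuted.

\section{The Trimmed Mean and Related Theorems}

\subsection{Definition}

For a level $\beta>0$, the sample and population trimmed means are
$$
\hat\mu_n(t)=\frac{\sum_{i=1}^n\one\{d_n(Z_i)\ge\beta,\ t\in\cO_i\}\,X_i(t)}{\sum_{i=1}^n\one\{d_n(Z_i)\ge\beta,\ t\in\cO_i\}},\qquad
\mu(t)=\frac{\EE[\one\{d(Z)\ge\beta,\ t\in\cO\}\,X(t)]}{\PP(d(Z)\ge\beta,\ t\in\cO)} .
$$
Whenever we write $\mu(t)$, its denominator is understood to be positive. One can also choose the sample level from the data, so as to discard a proportion $\alpha$ of the curves. Corollary 1 covers that version.

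\subsection{Strong Consistency Results}

For comparison, Wang's assumptions are the following. Here $\lambda$ is Lebesgue measure.

\begin{itemize}
\item[H1.] The paths of $X$ lie in the class $\operatorname{Lip}[0,1]$ of functions with Lipschitz constant at most a fixed $A$.
\item[H2.] For some $c>0$, all $\epsilon>0$ and all $u\in\operatorname{Lip}[0,1]$,
$$\EE\,\lambda\{t:u(t)\le X(t)\le u(t)+c\epsilon\}<\epsilon/2 .$$
\end{itemize}

We assume neither. When they do hold, weak continuity of $\D$ at atomless laws already gives (C) and (U). Indeed, H2 with $u$ an independent copy of $X$ yields $\int_0^1\PP(X_1(t)=X_2(t))\,dt=0$, so almost every $P_t$ is atomless.

Theorems 1 and 2 are included only so that all three of Wang's theorems are covered. They are essentially known\upcite{NGOH,EN}, and we prove them by the method of Nagy et al. Their suprema run over all Borel functions $x:[0,1]\to\mathbb R$.

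\subsubsection{Fixed Weights}

\begin{theorem}
Assume (U), and let $\omega$ be bounded and measurable. Then
$$
\sup_x\Big|\int_0^1\D(x(t),P_{t,n})\,\omega(t)\,dt-\operatorname{IFD}_\omega(x)\Big|\as0 .
$$
\end{theorem}

\subsubsection{Estimated Weights}

\begin{theorem}
Assume (U). With probability one, $\sup_x|d_n(x,O)-d(x,O)|\to0$ for every Borel set $O\subset[0,1]$ of positive measure.
\end{theorem}

The map $\D(u,\nu)=\nu(-\infty,u]$ satisfies (U). With this choice the two theorems give Wang's assertions $\sup_x|K_n(x)-K(x)|\as0$, where $K_n$ and $K$ are the weighted integrals of $F_{n,t}(x(t))$ and $F_t(x(t))$.

\begin{theorem}
Assume (C). Let $t\in[0,1]$ and $\beta$ satisfy
\begin{equation}\label{hyp}
\EE|X(t)|<\infty\qquad\text{and}\qquad\PP(d(Z)=\beta)=0 .
\end{equation}
Then $\hat\mu_n(t)\as\mu(t)$.
\end{theorem}

The space $E$ is arbitrary, and no convergence of $K_n$ is assumed. The conditions \eqref{hyp} are absent from Wang's statement, but the last step of its proof uses both. That step invokes integrability explicitly, and it needs $\one\{d(Z)+\delta\ge\beta\}-\one\{d(Z)-\delta\ge\beta\}\to0$ almost surely as $\delta\downarrow0$, which is the second condition. Section 4 shows that neither can be dropped, even under H1 and H2.

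If the proportion of retained curves is prescribed, the second condition is not needed.

\begin{corollary}
Assume (C), $\EE|X(t)|<\infty$ and $\PP(d(Z)\ge\beta)=1-\alpha$. Let $T_n\subset\{1,\dots,n\}$ be random sets such that $\#T_n/n\as1-\alpha$ and $d_n(Z_i)\ge d_n(Z_j)$ whenever $i\in T_n$ and $j\in\{1,\dots,n\}\setminus T_n$. Then the average of $X_i(t)$ over $i\in T_n\cap I_n(t)$ tends to $\mu(t)$ almost surely.
\end{corollary}

This applies to the $n-[n\alpha]$ deepest curves, with ties broken in any way.

\section{Examples}

\subsection{Model Setup}

We use Tukey's depth, $\phi\equiv1$, $\beta=1/4$ and $t=0$. In each model the paths have Lipschitz constant at most $3/2$, and every $P_s$ has a density bounded by $2$. Thus H1 holds, and H2 holds with $c=1/5$. Also $Q>0$ everywhere.

\textbf{Model 1.} Let $U$ be uniform on $[0,1)$ and $V=(U+\frac12)\bmod1$. The curve $X$ equals $U$ on $[0,\frac13]$, equals $V$ on $[\frac23,1]$, and is linear in between. The set $\cO$ is either $B=[0,\frac13]\cup[\frac23,1]$ or $[\frac13,\frac23]$, with equal probabilities.

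\textbf{Model 2.} The curve $X$ is a constant $\xi$, with $\PP(\xi>u)=1/\log u$ for $u\ge e$. The observation set is
$$
\cO=[0,2^{-\kappa}]\cup[\tfrac12+2^{-\kappa-1},\tfrac12+2^{-\kappa}],\qquad\PP(\kappa=j)=2^{-j},\quad j\ge1 .
$$

\textbf{Model 3.} This is Model 2 with $\xi$ uniform on $[0,1]$.

\subsection{Analysis}

\textbf{An atom at $\beta$ can destroy consistency.} In Model 1 the curves are bounded. Each curve seen on $B$ has population depth
$$\tfrac12\big(\min\{U,1-U\}+\min\{V,1-V\}\big)=\tfrac14,$$
so $\mu(0)=1/2$. Among the first $n$ curves, consider those seen on $B$. Let $k$ of them have $U<1/2$ (the lower group), let $l$ have $U\ge1/2$ (the upper group), and put $m=k+l$. The difference $l-k$ is a lazy simple symmetric random walk. Almost surely, $l-k=o(n)$ and $l>k+2$ infinitely often.

Take such an $n$, and rank each group by $U$. The lower curve of rank $r$ has sample depth at most
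$$\frac{r+(k-r+1)}{2m}=\frac{k+1}{2m}<\frac14 .$$
The upper curve of rank $r$ has sample depth
$$
\frac{\min\{k+r,\,l-r+1\}+\min\{r,\,m-r+1\}}{2m},
$$
which equals $(l+1)/(2m)>1/4$ for $l-k\le r\le k$. So the lower group is discarded, and all but $o(n)$ of the upper group is retained. Along these $n$ we get $\hat\mu_n(0)\to3/4\ne\mu(0)$.

\textbf{Integrability cannot be dropped.} In Model 2, $d(Z)$ is uniform on $[0,\frac12]$. The value $\mu(0)$ is the mean of $\xi$ between its quartiles, so it is finite. Let $n_1<n_2<\cdots$ be the indices at which $\kappa_n$ takes a new value. For $n=n_j$, curve $n$ is the only one observed in the interior of its second interval, which makes up a third of $\cO_n$. Hence
\begin{equation}\label{alone}
d_{n_j}(Z_{n_j})\ge1/3 .
\end{equation}
This curve is retained, so $\hat\mu_{n_j}(0)\ge\xi_{n_j}/n_j$.

If $n_j>4^j$, one of the values $1,\dots,j$ is missing from the first $4^j$ draws of $\kappa$. This has probability at most $j\exp(-2^j)$, which is summable. The $\xi_{n_j}$ are independent copies of $\xi$, and $\sum_j\PP(\xi>8^j)=\infty$. By the two Borel--Cantelli lemmas, $\hat\mu_{n_j}(0)>2^j$ infinitely often, almost surely.

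\textbf{The sample depths need not converge uniformly.} In Model 3, Theorem 3 applies. However, \eqref{alone} still holds, while the independent events $\{d(Z_{n_j})<1/4\}$ each have probability $1/2$. Almost surely, therefore,
$$
\max_{i\le n}|d_n(Z_i)-d(Z_i)|>1/12\quad\text{for infinitely many }n .
$$
Thus Theorem 2, which concerns one set $O$ at a time, does not supply the common error bound used in the enclosure argument.

\appendix
\section{Proof of Strong Consistency Results}

\subsection{Proof of Theorem 1}

\begin{proof}
For fixed $t$, the values $X_i(t)$ with $t\in\cO_i$ form an infinite i.i.d.\ sequence with law $P_t$. The Glivenko--Cantelli theorem and the strong law give
$$\sup_u|F_{n,t}(u)-F_t(u)|\as0,\qquad q_n(t)\as Q(t).$$
The supremum can be taken over rational $u$, so it is jointly measurable. By Fubini's theorem there is an event $\Omega_0$ of probability one on which both limits hold for almost every $t$. Fix an outcome in $\Omega_0$, and put
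$$
\eta_n=\sup_x\int_0^1|\D(x(t),P_{t,n})-\D(x(t),P_t)|\,dt .
$$
Choose $x_n$ whose integral is within $1/n$ of $\eta_n$. By (U), the corresponding integrands tend to zero almost everywhere. They are bounded by $1$, so $\eta_n\to0$. The supremum in the theorem is at most $\eta_n\sup|\omega|$.
\end{proof}

\subsection{Proof of Theorem 2}

\begin{proof}
Work on $\Omega_0$. Let $w_n=\phi(q_n)/\int_O\phi(q_n)$ and $w=\phi(Q)/\int_O\phi(Q)$. Bounded convergence gives $\int_O\phi(q_n)\to\int_O\phi(Q)>0$, and then $\int_O|w_n-w|\to0$. Since $0\le\D\le1$,
\[
\sup_x|d_n(x,O)-d(x,O)|\le\int_O|w_n-w|+\eta_n\sup w\longrightarrow0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 3}

\begin{lemma}
Let $Z_1,Z_2,\dots$ be i.i.d. Let $f_n(z)=f_n(z;Z_1,\dots,Z_n)$ be jointly measurable and symmetric in $Z_1,\dots,Z_n$. Suppose that $|f_n|\le g$ and $f_n(Z_1)\as f(Z_1)$, where $f$ and $g$ are nonrandom measurable functions and $\EE g(Z_1)<\infty$. Then
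$$\frac1n\sum_{i=1}^nf_n(Z_i)\as\EE f(Z_1).$$
\end{lemma}

\begin{proof}
Put
$$
R_n=\frac1n\sum_{i=1}^n|f_n(Z_i)-f(Z_i)|,\qquad W_m=\sup_{n\ge m}|f_n(Z_1)-f(Z_1)| .
$$
By the strong law for $f(Z_i)$, it suffices to show that $R_n\as0$. Fix $\epsilon>0$ and $m\le N$. Let $A_n$ be the event that $n$ is the \emph{last} index in $[m,N]$ with $R_n>\epsilon$. It is determined by $R_n,\dots,R_N$, so it is unchanged when $Z_1$ is swapped with $Z_i$ for any $i\le n$. Therefore
$$
\epsilon\,\PP(A_n)\le\EE[R_n\one_{A_n}]=\EE\big[|f_n(Z_1)-f(Z_1)|\,\one_{A_n}\big]\le\EE[W_m\one_{A_n}] .
$$
Summing over these disjoint events and letting $N\to\infty$ gives $\epsilon\,\PP(\sup_{n\ge m}R_n>\epsilon)\le\EE W_m$. The right side tends to zero as $m\to\infty$, because $W_m\le2g(Z_1)$ and $W_m\to0$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem 3]
We first show that
\begin{equation}\label{first}
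d_n(Z_1)\as d(Z_1).
\end{equation}
Condition on $Z_1=(x,O)$. The other pairs remain i.i.d., and one term does not affect the limit of an average. For each $s$ and each half-line $J$, the strong law and the independence of $X$ and $\cO$ give
$$
q_n(s)\as Q(s)>0,\qquad
P_{s,n}(J)=\frac{\sum_{i\le n}\one\{s\in\cO_i,\ X_i(s)\in J\}}{n\,q_n(s)}\as P_s(J),
$$
where the equality holds as soon as $q_n(s)>0$. Apply this to the countably many $J$ with endpoint in $\mathbb Q\cup\{x(s)\}$. By (C), for almost every $s$,
$$
\D(x(s),P_{s,n})\as\D(x(s),P_s),\qquad\phi(q_n(s))\as\phi(Q(s)).
$$
By Fubini's theorem, with probability one these limits hold for almost every $s$. Bounded convergence in the numerator and denominator of \eqref{depth} proves \eqref{first}.

Now let $\EE|h(Z)|<\infty$. Since $d(Z_1)\ne\beta$ almost surely, \eqref{first} shows that Lemma 1 applies to $f_n=\one\{d_n\ge\beta\}\,h$, $f=\one\{d\ge\beta\}\,h$ and $g=|h|$. Thus
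\begin{equation}\label{avg}
\frac1n\sum_{i=1}^n\one\{d_n(Z_i)\ge\beta\}\,h(Z_i)\as\EE[\one\{d(Z)\ge\beta\}\,h(Z)] .
\end{equation}
Take $h(x,O)=\one\{t\in O\}\,x(t)$, then $h(x,O)=\one\{t\in O\}$, and divide.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
Let $b<\beta$ satisfy $\PP(d(Z)=b)=0$, so that \eqref{avg} holds at level $b$. Put $S_n=\{i\le n:d_n(Z_i)\ge b\}$. One of $S_n$ and $T_n$ contains the other. Hence \eqref{avg} with $h=1$ gives
$$\#(S_n\triangle T_n)/n\as p_b:=\PP(b\le d(Z)<\beta).$$
For integrable $h$ and $M>0$, use $|h|\le M+|h|\one\{|h|>M\}$ on $S_n\triangle T_n$. Together with \eqref{avg} and the strong law, this shows that almost surely
$$
\limsup_n\Big|\frac1n\sum_{i\in T_n}h(Z_i)-\EE[\one\{d(Z)\ge b\}h(Z)]\Big|\le Mp_b+\EE\big[|h(Z)|\one\{|h(Z)|>M\}\big].
$$
The law of $d(Z)$ has at most countably many atoms, so we can let $b\uparrow\beta$ along a sequence of such levels. Then $p_b\to0$ and $\one\{d(Z)\ge b\}\downarrow\one\{d(Z)\ge\beta\}$. Letting $M\to\infty$ through the integers, we obtain
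$$\frac1n\sum_{i\in T_n}h(Z_i)\as\EE[\one\{d(Z)\ge\beta\}h(Z)].$$
The two choices of $h$ made in Appendix A.3 finish the proof.
\end{proof}

\end{document}
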